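\documentclass{elsarticle}
\usepackage[margin=3.5cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\begin{frontmatter}

\title{Invariant networks and finite interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Haddadin's approximation theorems for neural networks built from minimal algebra generators and from Hironaka decompositions. One argument covers both architectures and every linearly reductive group over $\C$. We match the target function with an invariant polynomial at finitely many points, deduce an exact formula on each fibre of the network's inputs, and average finitely many of these formulae. The original proof passes through a polynomial approximation theorem which is false as stated. Our proof avoids that theorem and yields a corrected form of it.
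\end{abstract}

\end{frontmatter}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A neural network which is told about the symmetries of its problem does not have to spend data on learning them. A cheap way of telling it is to show it only invariant polynomials of the raw inputs, such as the dot products of the momenta in a collision. One must then check that nothing has been thrown away: can every continuous invariant function still be approximated?

Haddadin \cite[Theorems 4.5 and 4.6]{Haddadin} stated a positive answer for all linearly reductive groups over $\C$ and for two architectures. One takes a set of {\em minimal algebra generators} as its inputs. The other takes the primaries of a {\em Hironaka decomposition} and multiplies its outputs by the secondaries. Both theorems are deduced there from the claim that invariant polynomials approximate all continuous invariant functions. That claim is reached through the Stone--Weierstrass theorem, a maximal compact subgroup, its Haar measure, and its Zariski density. Over $\C$, however, the claim is false.

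In this work, we prove both network theorems at once, for the same groups, functions, and architectures. The simplification comes from asking much less of the invariant polynomials: they need only {\em agree with the target at finitely many points}. This is enough because, once the inputs of the network are fixed, only finitely many numbers remain to be chosen, namely its outputs.

Section \ref{sec:setting} fixes the notation and explains where the original argument fails. Section \ref{sec:interpolation} proves the interpolation statement and Section \ref{sec:approximation} deduces the approximation theorems. Section \ref{sec:discussion} compares the proof with the alternatives. The one fact that we need about the geometry of orbits is textbook material, and its proof is included in Appendix \ref{app:closures}.

The model for \cite{Haddadin} is Yarotsky's theorem for compact groups over $\R$ \cite{Yarotsky}. Dym and Gortler \cite{DG} obtain universality from invariants which separate orbits, and Villar {\em et al.} \cite[Appendix D]{Villar} use the separation of closed orbits to treat the full Lorentz group. Closest to our argument is the work of Liu and Kileel \cite[Proposition 1.1]{LK}. For a similar architecture over $\R$, they show that a target can be approximated exactly when it can be represented with possibly discontinuous coefficients, and they state universality for compact groups. Their criterion rests on a quoted density theorem of Stone--Weierstrass type. We prove the implication we need directly, by the partition of unity familiar from selection theorems \cite{Michael, Browder}. Our interpolation step adapts the classical proof that invariants separate disjoint invariant algebraic sets \cite[Chapter 1, \S 2]{GIT}. These devices are not new, and our contribution is the short route from them to the theorems.

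\section{Preparing the ground: invariants and networks} \label{sec:setting}

Throughout, $G$ is a linear algebraic group over $\C$, not necessarily connected, which acts on $V \cong \C^n$ through a rational representation $(g,x) \mapsto g \circ x$. We assume that $G$ is {\em linearly reductive}: in a finite-dimensional rational representation, every $G$-stable subspace has a $G$-stable complement. We write $\C[V]$ for the polynomials in the coordinates of $V$ and $\C[V]^G$ for the invariant ones. All topological terms refer to the Euclidean topology. A subset of $V$ is {\em algebraic} if it is the common zero set of some polynomials.

\subsection{Generators}

Let $\theta = (\theta_1, \dots, \theta_m)$ and $\eta = (\eta_1, \dots, \eta_p)$ be tuples of invariant polynomials. All we shall assume about them is that
\begin{align} \label{eq:span}
\C[V]^G = \sum_{k=1}^p \eta_k \, \C[\theta_1, \dots, \theta_m].
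\end{align}
The primaries $\theta_s$ and secondaries $\eta_k$ of a Hironaka decomposition (HD) satisfy this by definition.\footnote{In a HD the sum is also direct, the polynomials are homogeneous, and the primaries are algebraically independent. None of this will be used.} So does a set of minimal algebra generators (MAG) $g_1, \dots, g_m$, on taking $\theta_s = g_s$, $p = 1$, and $\eta_1 = 1$.

\subsection{Activation functions}

\begin{definition}[Universal activation]
A function $\sigma : \C \to \C$ is universal if, for every $m$, each continuous function $\C^m \to \C$ can be approximated uniformly on each compact set by networks
\begin{align*}
H(u) = \sum_{i=1}^N c_i \, \sigma \left( \sum_{s=1}^m w_{is} u_s + h_i \right), \qquad N \in \mathbb{N}, \quad c_i, w_{is}, h_i \in \C.
\end{align*}
\end{definition}

This will be our only hypothesis on $\sigma$. It is the property used in \cite{Haddadin}, and it cannot be weakened, because it is what the network theorems assert for the trivial group. The following result \cite[Theorem 1.3]{Voigtlaender} serves only to recognise such functions.\footnote{The networks of \cite{Voigtlaender} carry an additive constant, which is supplied here by one neuron with zero weights.}

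\begin{theorem}[Voigtlaender]
Suppose that $\sigma : \C \to \C$ is locally bounded and that the closure of its set of discontinuities has measure zero. Then $\sigma$ is universal if and only if it is not almost polyharmonic, that is, not equal almost everywhere to a smooth function annihilated by a power of the Laplacian.
\end{theorem}

The regularity assumption is left out when this result is quoted in \cite{Haddadin}, but some assumption of the kind is necessary.\footnote{A discontinuous additive map $\sigma : \C \to \C$ is not measurable, and so is not almost polyharmonic. Every network built from it is a constant plus an additive map, and is therefore real-affine if it is bounded on the unit disc. Such networks cannot approximate $|z|^2$ there.}

\subsection{Why polynomial approximation fails} \label{sec:failure}

According to \cite[Theorem 4.3]{Haddadin}, the elements of $\C[V]^G$ approximate every continuous invariant function on compact sets. Take $G$ trivial, $V = \C$, and $f(z) = \bar z$. Every $r \in \C[z]$ satisfies
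\begin{align*}
\oint_{|z| = 1} (\bar z - r(z)) \, dz = 2 \pi i,
\end{align*}
so $|f - r| \geq 1$ somewhere on the unit circle. Admitting conjugate variables does not rescue the original proof, since invariance under a maximal compact subgroup then no longer implies invariance under $G$. For example, $|z|^2$ is fixed by $U(1)$ but not by $\C^\times$.

\section{Interpolation by invariant polynomials} \label{sec:interpolation}

We first recall a standard fact \cite[Chapter I, \S\S 8 and 10]{Red}. It does not involve reductivity or invariants, and it is proved in Appendix \ref{app:closures}.

\begin{theorem} \label{thm:closure}
For every $x \in V$, the closure of the orbit $G \circ x$ is algebraic.
\end{theorem}

Here is our substitute for polynomial approximation.

\begin{theorem}[Finite interpolation] \label{thm:interpolation}
Let $f : V \to \C$ be continuous and $G$-invariant, and let $S \subset V$ be finite. Then some $P \in \C[V]^G$ agrees with $f$ on $S$.
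\end{theorem}

{\em Proof:} For each value $c \in f(S)$, let $Z_c$ be the closure of $G \circ (S \cap f^{-1}(c))$. By invariance and continuity, $f = c$ on $Z_c$, so these sets are pairwise disjoint. They are algebraic by Theorem \ref{thm:closure}, so their ideals are pairwise comaximal by the Nullstellensatz.\footnote{We use its weak form: an ideal of $\C[V]$ with no common zero contains $1$ \cite[Chapter IX, \S 1]{Lang}.} The Chinese remainder theorem gives a polynomial $Q$ which equals $c$ on each $Z_c$. Thus $Q = f$ on $G \circ S$.

Let $W$ be the space of polynomials of degree at most $\deg Q$ which are constant on each orbit in $G \circ S$, and let $W_0 \subseteq W$ consist of those which vanish on $G \circ S$. Both spaces are $G$-stable, so $W = W_0 \oplus W_1$ with $W_1$ also $G$-stable. Let $P$ be the component of $Q$ in $W_1$. Then $P = Q = f$ on $S$, and $P$ is invariant because $g \circ P - P \in W_0 \cap W_1 = 0$ for all $g \in G$. \hfill $\Box$

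\section{Approximation theorems} \label{sec:approximation}

We can now prove the main result. The two choices of $\theta$ and $\eta$ described after Equation \ref{eq:span} give Theorems 4.6 and 4.5 of \cite{Haddadin} respectively.

\begin{theorem}[MAG and HD networks] \label{thm:main}
Let $G$ be linearly reductive over $\C$, let $\theta$ and $\eta$ satisfy Equation \ref{eq:span}, and let $\sigma$ be universal. For every continuous $G$-invariant $f : V \to \C$, every compact $X \subset V$, and every $\epsilon > 0$, there are a width $N$ and complex coefficients $c_{ki}, w_{is}, h_i$ such that the $G$-invariant function
\begin{align*}
\hat f(x) = \sum_{k=1}^p \eta_k(x) \sum_{i=1}^N c_{ki} \, \sigma \left( \sum_{s=1}^m w_{is} \theta_s(x) + h_i \right)
\end{align*}
satisfies $|f - \hat f| < \epsilon$ on $X$.
\end{theorem}

{\em Proof:} Write $a \cdot \eta = \sum_k a_k \eta_k$ for $a \in \C^p$. Fix $t \in \C^m$ and consider the linear equations
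\begin{align} \label{eq:fibre}
a \cdot \eta(x) = f(x), \qquad x \in \theta^{-1}(t),
\end{align}
in the unknown $a$. The vectors $(\eta(x), f(x))$ lie in $\C^{p+1}$, so all of these equations are linear combinations of those coming from some finite set $S \subseteq \theta^{-1}(t)$. By Theorem \ref{thm:interpolation} and Equation \ref{eq:span}, there are polynomials $r_k$ with $f = \sum_k \eta_k \, r_k(\theta)$ on $S$. Hence $a_t = (r_1(t), \dots, r_p(t))$ solves Equation \ref{eq:fibre} on $S$, and therefore on the whole fibre.

Next, we average these solutions. The set of inputs at which $a_t$ does badly,
\begin{align*}
E_t = \theta \big( \{ x \in X : |f(x) - a_t \cdot \eta(x)| \geq \epsilon/2 \} \big),
\end{align*}
is compact and does not contain $t$. The sets $E_t$ thus have empty intersection, and by compactness so do finitely many of them, say those with $t \in J$. Let $d_t(u)$ be the distance from $u \in \C^m$ to $E_t$, with $d_t = 1$ if $E_t$ is empty. The functions $d_t$, $t \in J$, have no common zero, so
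\begin{align*}
\alpha(u) = \frac{\sum_{t \in J} d_t(u) \, a_t}{\sum_{t \in J} d_t(u)}
\end{align*}
is a continuous map $\C^m \to \C^p$. For $x \in X$, the vector $\alpha(\theta(x))$ is a convex combination of vectors $a_t$ with $\theta(x) \notin E_t$. Each of these has error less than $\epsilon/2$ at $x$, and so
\begin{align} \label{eq:continuous}
|f(x) - \alpha(\theta(x)) \cdot \eta(x)| < \epsilon/2 \qquad \text{for all } x \in X.
\end{align}

Finally, let $M > 0$ bound $\sum_k |\eta_k|$ on $X$. Since $\sigma$ is universal, there are networks $H_k$ with $|H_k - \alpha_k| < \epsilon/(2M)$ on the compact set $\theta(X)$. Then $\hat f = \sum_k \eta_k H_k(\theta)$ is within $\epsilon$ of $f$ on $X$. It takes the stated form once the neurons of all the $H_k$ are listed together, with $c_{ki} = 0$ when neuron $i$ does not belong to $H_k$. \hfill $\Box$

\medskip

The same argument repairs the statement discussed in Section \ref{sec:failure}. All that was missing was the complex conjugates of the generators.

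\begin{theorem}[Polynomial approximation]
Let $G$ be linearly reductive over $\C$ and let $g_1, \dots, g_m$ generate $\C[V]^G$. Every continuous $G$-invariant $f : V \to \C$ can be approximated, uniformly on compact sets, by polynomials in $g_1, \dots, g_m, \bar g_1, \dots, \bar g_m$.
\end{theorem}

{\em Proof:} Use Equation \ref{eq:continuous} with $\theta_s = g_s$, $p = 1$, and $\eta_1 = 1$. By the Weierstrass theorem on $\C^m \cong \R^{2m}$, the function $\alpha$ is within $\epsilon/2$ of a polynomial in $u$ and $\bar u$ on $\theta(X)$. \hfill $\Box$

\section{Discussion} \label{sec:discussion}

We have obtained both network theorems from finite interpolation, linear algebra, and one weighted average. Of the tools used in \cite{Haddadin}, the proof of Theorem \ref{thm:main} keeps only the universality of ordinary networks. It uses no compact subgroup, no Haar measure, and no separate appeal to the Stone--Weierstrass theorem. Reductivity enters once, through its definition.

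We know of no earlier correct proof of the HD theorem in this generality, but one can be assembled from known results. One shows that the closure of every orbit contains a closed orbit and that invariants separate closed orbits. Then $f$ descends to the quotient variety, as in \cite{Villar}. Next, one shows that this variety has finite fibres over the space of primaries and that the secondaries span the functions on each fibre. One finishes with the criterion of \cite{LK} and the density theorem behind it. This route also relies on Theorem \ref{thm:closure}, and its separation step alone takes the same work as Theorem \ref{thm:interpolation}. The closed orbits, the quotient, the finiteness of its fibres, and the density theorem are all replaced here by the first two paragraphs of the proof of Theorem \ref{thm:main}.

The averaging cannot be avoided by choosing the exact solutions $a_t$ continuously. For the trivial group acting on $\C$, take $\theta = z^2$, $\eta = (1, z)$, and $f = \bar z$. For $t \neq 0$, Equation \ref{eq:fibre} forces $a_t = (0, |t|/t)$, which has no limit at $t = 0$.

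Lastly, the complex numbers are needed only in Section \ref{sec:interpolation}, but there they are essential. On real Minkowski space of signature $(+,-,-,-)$, the function $\operatorname{sgn}(x^0) \max(x^\mu x_\mu, 0)$ is continuous, odd, and invariant under the proper orthochronous Lorentz group. The invariant polynomials are the polynomials in $x^\mu x_\mu$, which are even, so no network built from them can approximate it. An example of the same kind appears in \cite[Proposition 4.1]{Nery}.

\appendix
\renewcommand*{\thesection}{\Alph{section}}

\section{Closures of orbits} \label{app:closures}

This Appendix records the standard proof of Theorem \ref{thm:closure} (compare \cite[Chapter I, \S\S 8 and 10]{Red}). It uses two facts from commutative algebra. The first is {\em Noether normalisation}: a domain which is a finitely generated algebra over a field is integral over a polynomial subalgebra \cite[Chapter VIII, \S 2]{Lang}. The second is {\em extension}: a homomorphism from a ring to $\C$ extends to any ring which is integral over it \cite[Chapter VII, \S 3]{Lang}.

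\medskip

{\em Proof:} Since $G$ has finitely many irreducible components, it is enough to show that the closure of $Y \circ x$ is algebraic for each component $Y$. Let $B$ be the coordinate ring of $Y$, and let $A \subseteq B$ be the image of $\C[V]$ under pullback along $g \mapsto g \circ x$. Both rings are domains. Let $Z \subseteq V$ be the zero set of the kernel of this pullback. The points of $Z$ are the $\C$-algebra homomorphisms $A \to \C$, and $Y \circ x$ consists of those which extend to $B$. We show that $Y \circ x$ is dense in $Z$.

Normalise the algebra generated by $B$ over the fraction field of $A$, and clear denominators. This gives a non-zero $q \in A$ such that $B[1/q]$ is integral over a polynomial ring $A[1/q][y_1, \dots, y_l]$. Sending each $y_i$ to $0$ and applying extension, we see that every $z \in Z$ with $q(z) \neq 0$ lies in $Y \circ x$.

Now normalise $A$ over $\C$, so that $A$ is integral over a polynomial ring $R = \C[u_1, \dots, u_d]$. The coordinates on $Z$ satisfy monic equations over $R$. Hence the map $u : Z \to \C^d$ has finite fibres, and preimages of bounded sets are bounded. For $b \in A$, the monic minimal polynomial $F_b$ over the fraction field of $R$ lies in $R[T]$ by Gauss's lemma, and $R[b] \cong R[T]/(F_b)$. By extension, for each $t \in \C^d$ the roots of $F_b(t, T)$ are exactly the values of $b$ on $u^{-1}(t)$.

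Given $z \in Z$, choose $b \in A$ which vanishes at $z$ and nowhere else on the finite fibre through $z$. Since $q \neq 0$, the constant term of $F_q$ is a non-zero polynomial, so there is a sequence $t_j \to u(z)$ with $F_q(t_j, 0) \neq 0$. Thus $q$ has no zero on $u^{-1}(t_j)$, and this fibre lies in $Y \circ x$. Since $F_b(t_j, 0) \to F_b(u(z), 0) = 0$, a root of $F_b(t_j, T)$ of least modulus tends to $0$. So there are points $z_j \in u^{-1}(t_j)$ with $b(z_j) \to 0$. They form a bounded sequence, each of whose limit points is a zero of $b$ on the fibre through $z$. Therefore $z_j \to z$. \hfill $\Box$

\end{document}
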